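# On the Black-Box Hardness of Model Counting with Equality Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to relax model counting is to ask only whether a proposed count is correct. Chakraborty, Meel and Vardi (2019) define this problem and state that an oracle for it gives randomized polynomial-time algorithms the full power of #P. Their proof, however, uses an oracle that returns the count. We determine what it costs to recover the count from equality tests when the $n$-variable input formula is treated as a black box.

For randomized algorithms, we show that counting with additive tolerance $\varepsilon\le 2^{n-2}$ takes $\Theta(2^n/\max\{\varepsilon,2^{n/2}\})$ copies of the formula, summed over all calls. We also show that the stated equivalence fails relative to a random oracle. Our main technical result concerns quantum algorithms whose calls each contain one copy of the formula. If the sets of assignments on which the calls depend come from a fixed family of size $2^{\mathrm{poly}(n)}$, as they do for calls of polynomial length, exact counting needs $2^{n/5}/\mathrm{poly}(n)$ calls. The exponent $1/5$ is optimal under this hypothesis on the family, although the algorithm attaining it makes exponentially long calls.

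## 1 Introduction

Probabilistic inference reduces to counting the models of a propositional formula, and inherits the hardness of that problem (Roth 1996). It is therefore useful to know which weaker questions about a count are really weaker. Chakraborty, Meel and Vardi (2019), henceforth CMV, showed that several are not. Comparing the count with a threshold is as hard as finding it, and so is estimating it within an additive tolerance of $2^{n/2-2}$.

Their argument passes through a problem called $\mathsf{PMC}$: given a formula $\varphi$ and a number $c$, decide with high probability whether $\varphi$ has exactly $c$ models. Lemma 1 of CMV states that $\mathsf{BPP}^{\#\mathsf P}=\mathsf{BPP}^{\mathsf{PMC}}$. In the proof of that lemma the argument $c$ is dropped, and the oracle returns a number that is probably the count. The lemma holds for this stronger oracle, which is all that their hardness theorems need.

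We ask whether the lemma can be strengthened to the oracle as defined. A failed equality test does not say whether the guess was high or low, so binary search is unavailable. On the other hand, a reduction may test any formula built from $\varphi$, and such tests suffice to decide the whole polynomial hierarchy in randomized polynomial time (Toda and Ogiwara 1992; Tarui 1993).

We answer the question for reductions that use $\varphi$ as a black box.

- **Randomized reductions.** We find the exact optimal probability of deciding whether a uniformly random Boolean function has at least $c>2^{n-1}$ models, for every budget of formula copies (Theorem 1). Trying candidate counts one at a time is optimal. It follows that the lemma, for $\mathsf{PMC}$ as defined, has no relativizing proof (Corollary 2).

- **Additive tolerance.** For $0\le\varepsilon\le2^{n-2}$, the number of copies needed for tolerance $\varepsilon$ is $\Theta(2^n/\max\{\varepsilon,2^{n/2}\})$ (Theorems 3 and 6). In this measure, the tolerance considered by CMV is, up to a constant factor, the largest that saves nothing over exact counting.

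- **Quantum reductions.** Suppose each call contains one copy of $\varphi$. The *support* of a call is the set of assignments at which the value of $\varphi$ affects the tested count. If at most $2^L$ supports can occur, where $L\ge n$, exact counting needs $\Omega((2^n/(n^2L))^{1/5})$ calls (Theorem 5). Conversely, $O(n^{3/2}2^{n/5})$ calls suffice with only $2^n+1$ supports, if the calls may be exponentially long (Theorem 7).

The quantum lower bound is the hardest of these results. A quantum algorithm can be ignorant of different parts of the truth table in different branches, and those branches can interfere. We control the interference with a Littlewood–Offord inequality for superpositions (Lemma 4).

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 lists what remains open.

## 2 Preliminaries

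Let $\varphi$ have $n\ge1$ variables. Put $N=2^n$ and identify the assignments with $[N]=\{1,\dots,N\}$. We write $x\in\{0,1\}^N$ for the truth table of $\varphi$, and $K=\sum_i x_i$ for its number of models. Unless stated otherwise, an algorithm must succeed with probability at least $2/3$ on every input. We use four problems from CMV.

1. **Model Counting** ($\mathsf{MC}$): find $K$.
2. **Probably Additively-Approximate Model Counting** ($\mathsf{PAAMC}$): given $\varepsilon$, find a number within $\varepsilon$ of $K$.
3. **Probabilistic Model Thresholding** ($\mathsf{PMT}$): given $c$, decide whether $K\ge c$.
4. **Probabilistic Model Counting** ($\mathsf{PMC}$): given $c$, decide whether $K=c$.

We take the $\mathsf{PMC}$ oracle to be error-free. This only strengthens the lower bounds. For the algorithms, a fallible oracle can be run with a sufficiently small error parameter.

### 2.1 Equality tests

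A *test of degree $d$* asks whether $p(x)=0$, where $p$ is a real polynomial of degree at most $d$.

Consider a $\mathsf{PMC}$ call on a circuit that contains $d$ copies of $\varphi$, together with any other gates and variables. At each assignment, the value of the circuit is computed by a decision tree of depth $d$ over $x$. Its model count is therefore a polynomial of degree at most $d$ in $x$, so the call is a test of degree $d$. Evaluating $\varphi$ at one assignment is a test of degree one.

A *black-box algorithm* learns about $x$ only through adaptively chosen tests. Its other computation is free. The *cost* of a classical algorithm is the largest sum of the degrees of the tests made in any run.

### 2.2 Quantum calls

A test of degree one has the form $\sum_i a_ix_i=c$. Its *support* is $\{i:a_i\ne0\}$. Thus a support is a set of assignments, not a set of variables of $\varphi$.

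A quantum algorithm has a finite list of such tests, fixed independently of $x$. It alternates arbitrary unitaries with calls
$$|j,z\rangle\mapsto|j,\ z\oplus[\text{test } j\text{ holds at }x]\rangle .$$
Its *support family* is the set of supports of the tests in its list. If each call is described by $L$ bits, not counting $\varphi$ itself, the support family has at most $2^L$ members.

### 2.3 Complexity classes

The *gap* of a nondeterministic polynomial-time machine is its number of accepting paths minus its number of rejecting paths. The class $\mathsf{PP}$ asks whether a gap is positive, and $\mathsf{C_{=}P}$ asks whether it is zero. Deciding $K=c$ is $\mathsf{C_{=}P}$-complete, and $\mathsf P^{\mathsf{PP}}=\mathsf P^{\#\mathsf P}$. For $\mathsf{PMC}$ as defined, Lemma 1 of CMV is therefore equivalent to $\mathsf{PP}\subseteq\mathsf{BPP}^{\mathsf{C_{=}P}}$.

### 2.4 Remark on weighted calls

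Tests may have arbitrary real coefficients. Our lower bounds therefore also hold for oracles that test a weighted count, or test whether two weighted counts are equal. In the second case, the copies of $\varphi$ on both sides are counted.

## 3 Related work

Stockmeyer (1983) introduced the black-box study of counting with calls of the form $\varphi\wedge\psi$. Lower bounds of this kind have been extended to oracles that return models (Chakraborty et al. 2023) and to quantum algorithms (Gharibian and Kamminga 2024). These works concern satisfiability calls, which compare the count with zero.

Torán (1991) showed that equality and threshold oracles are equally powerful for nondeterministic reductions. For deterministic reductions, Green (1993) constructed an oracle relative to which $\oplus\mathsf P\not\subseteq\mathsf P^{\mathsf{C_{=}P}}$. This is the closest predecessor of our classical results. Hansen (2007) proved related bounds for circuits with few exact threshold gates.

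The dimension count in Theorem 1 follows Smolensky (1993). Corollary 2 can also be derived by converting a tree of tests into a polynomial threshold function and applying the parity bound of Aspnes et al. (1994), although we have not found it stated. The direct argument has the advantage of giving the exact optimum.

Iwama et al. (2012) studied quantum algorithms for a balance that reports only "balanced" or "tilted", which is a test of degree one. They find $k$ counterfeit coins with $O(k^{1/4})$ weighings. Their lower bounds restrict the sizes of the pans, or require the coins to be split between the pans at random. Theorem 5 permits supports of all sizes and arbitrary coefficients, and restricts only the number of supports. Polynomial lower bounds cannot be taken for granted in this area: Krivcenko, Nguyen, and de Wolf (2026) recently improved an $O(k^{1/4})$ bound for learning majority functions to $\Theta(\log k)$.

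Our quantum lower bound is an adversary argument (Ambainis 2002; Høyer, Lee, and Špalek 2007). It views the input in the Fourier basis, as do Zhandry (2019) and Cornelissen et al. (2025). The proof of Lemma 4 borrows the Scheffé tournament from density estimation (Devroye and Lugosi 2001). The state preparation in Theorem 7 uses ideas from oracle interrogation (van Dam 1998) and decoded quantum interferometry (Jordan et al. 2024).

## 4 Hardness of Counting with Equality Tests

We treat thresholds first, deduce the bound for additive tolerance, and then turn to quantum algorithms.

### 4.1 Hardness of PMT

**Theorem 1.** *Let $c>N/2$ and $D\ge0$ be integers, and let $x$ be uniform in $\{0,1\}^N$. The largest probability with which a randomized black-box algorithm of cost at most $D$ decides whether $K\ge c$ is exactly*
$$2^{-N}\sum_{i\le c-1+D}\binom Ni .$$

*Proof.* To attain the bound, test $K=c,\dots,K=c+D-1$, and answer yes if and only if some test holds. The answer is correct exactly when $K\le c-1+D$.

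For the converse, fix the random choices, so that the algorithm is a decision tree. Discard the leaves that no input reaches. Order the remaining leaves so that, at each node, the branch "$p(x)\ne0$" precedes the branch "$p(x)=0$".

For a leaf $v$, let $P_v$ be the product of the polynomials found to be nonzero on the path to $v$. Then $\deg P_v\le D$, and $P_v$ is nonzero on every input that reaches $v$. Moreover, $P_v$ vanishes on every input that reaches a later leaf. Indeed, at the node where the two paths separate, the tested polynomial is a factor of $P_v$ and vanishes on that input.

Let $G_v$ be the set of inputs that reach $v$ and are answered correctly, and let $G=\bigcup_vG_v$. Each $G_v$ lies in $\{K\le c-1\}$ or in $\{K\ge c\}$. Since $N-c\le c-1$, both sets are Hamming balls of radius at most $c-1$.

Every real function on a Hamming ball of radius $r$ agrees there with a polynomial of degree at most $r$. For the ball around the all-zero string, this holds because the evaluation matrix of the multilinear monomials of degree at most $r$ is triangular with unit diagonal. Other balls are obtained by complementing variables.

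Now take any function $f:G\to\mathbb R$. Start with the zero polynomial and visit the leaves from last to first. At leaf $v$, add $P_vQ_v$, where $Q_v$ has degree at most $c-1$ and is chosen to make the running sum equal to $f$ on $G_v$. This is possible because $P_v$ has no zero in $G_v$, and it does not change the values at later leaves.

Every function on $G$ is thus the restriction of a multilinear polynomial of degree at most $c-1+D$. Comparing dimensions gives $|G|\le\sum_{i\le c-1+D}\binom Ni$. □

Take $c=N/2+1$. Since $\binom Ni\le2^N/\sqrt N$ for all $i$, an algorithm of cost $D$ decides whether $K>N/2$ on a uniform input with probability at most
$$\frac12+\frac{D+1}{\sqrt N}.\tag{1}$$
Hence $\mathsf{PMT}$ and $\mathsf{MC}$ require cost at least $2^{n/2}/6-1$.

**Corollary 2.** *For a random oracle $A$, with probability one, $\mathsf{PP}^A\not\subseteq\mathsf{BPP}^{\mathsf{C_{=}P}^A}$.*

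*Proof.* We use the method of Bennett and Gill (1981). The language of strings $1^n$ such that $A$ contains more than half of $\{0,1\}^n$ is in $\mathsf{PP}^A$. Fix a probabilistic polynomial-time machine and a machine defining its $\mathsf{C_{=}P}^A$ oracle. There are countably many such pairs, so it suffices to show that this pair decides the language with bounded error only on a null set of oracles.

Suppose otherwise. By the Lebesgue density theorem, we can fix finitely many bits of $A$ so that the conditional measure of this set exceeds $0.9$. Take $n$ large and fix $A$ arbitrarily on the remaining strings of length other than $n$. Let $x$ be the truth table of $A$ at length $n$.

The gap of an oracle machine is a polynomial in $x$ of degree at most its running time. On input $1^n$, the pair is therefore a black-box algorithm of cost $\mathrm{poly}(n)$. By (1), its average success probability is at most $1/2+o(1)$. So it has success probability at least $2/3$ for at most a $3/4+o(1)$ fraction of the strings $x$. This contradicts the bound $0.9$. □

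### 4.2 Hardness of PAAMC

**Theorem 3.** *For $0\le\varepsilon\le N/4$, every randomized black-box algorithm for $\mathsf{PAAMC}$ with tolerance $\varepsilon$ has cost $\Omega(N/\max\{\varepsilon,\sqrt N\})$.*

*Proof.* Let the cost be $D$. No output is valid for both $K=0$ and $K=N$, so $D\ge1$. We may therefore assume that $N/\max\{\varepsilon,\sqrt N\}$ exceeds a large constant.

Let $M$ be the largest power of two with $M\le N$ and $24\varepsilon\sqrt M\le N$. Given a truth table of length $M$, add dummy variables to obtain one of length $N$. This substitution does not increase degrees. Running the algorithm estimates the original count within $\varepsilon M/N$. Testing every integer in the resulting interval then finds that count, at an additional cost of at most $2\varepsilon M/N+1$.

Applying (1) with $M$ in place of $N$ gives
$$D\ \ge\ \frac{\sqrt M}{6}-\frac{2\varepsilon M}{N}-2\ \ge\ \frac{\sqrt M}{12}-2 .$$
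By the choice of $M$, we have $\sqrt M=\Omega(N/\max\{\varepsilon,\sqrt N\})$. □

### 4.3 Hardness of MC for quantum algorithms

For the analysis, we keep $x$ in a register of $N$ qubits. For $w\subseteq[N]$, let $|\hat w\rangle$ be the product state that is $|-\rangle$ on the qubits in $w$ and $|+\rangle$ on the others. These states form the *Fourier basis*. The *projector of a test* is the projector onto the span of those $|x\rangle$ at which the test holds.

A state is spanned by vectors $|\hat w\rangle$ with $w\cap B=\emptyset$ exactly when its amplitudes do not depend on the bits in $B$. If $B$ lies in the support of a test, such a state passes the test with probability $O(|B|^{-1/2})$, by the Littlewood–Offord inequality (Erdős 1945).

We need a similar bound for superpositions over $R$ different sets $B$. The triangle inequality would lose a factor of $R$ in this probability. Some loss is real, since a superposition over which summand is unknown can reveal information about a sum (Meyer and Pommersheim 2011). The next lemma shows that, for sets of constant density, the loss is only $O(\sqrt{\ln R})$.

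**Lemma 4.** *Let $\Pi$ be the projector of a test $\sum_i a_ix_i=c$ with support $U$. Let $0<b\le1$ and $R\ge N$. Let $\mathcal B$ be a family of at most $R$ subsets of $U$, each of size at least $bN$. Let $P$ project onto the span of those $|\hat w\rangle$ for which $w$ is disjoint from some member of $\mathcal B$. Then, for an absolute constant $C$,*
$$\|P\Pi\|^2\le\frac{C}{b^2}\sqrt{\frac{\ln R}{N}} .$$

*Proof.* Define $\tau_\theta|x\rangle=\exp(\mathrm i\theta\sum_ia_ix_i)|x\rangle$. This operator acts as a scalar on the range of $\Pi$. It is a product of one-qubit rotations, and it takes $|+\rangle$ on qubit $i$ to the state with Bloch vector $(\cos\theta a_i,\sin\theta a_i)$ in the $XY$-plane. We show that no state has a large overlap with many rotated copies of the range of $P$.

*Step 1: choosing the angles.* Put $k=7N^3$ and divide the circle into $N$ equal arcs. We claim that there are $\theta_1,\dots,\theta_k$ such that, for every $i\in U$, each arc contains at most $2k/N$ of the points
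$$v_{s,i}=(\cos\theta_sa_i,\ \sin\theta_sa_i),\qquad s\in[k].$$

Choose the $\theta_s$ independently and uniformly from a long interval. Since $a_i\ne0$, the interval can be taken so long that each arc has probability at most $3/(2N)$, for every $i\in U$. By Chebyshev's inequality, a given arc receives too many points for a given $i$ with probability at most $6N/k$. There are at most $N^2$ pairs of an index and an arc, and $6N^3/k<1$. This proves the claim.

The points of the circle within Euclidean distance $\rho$ of a given point form an arc of length at most $\pi\rho$. This meets at most $\rho N/2+2$ of our arcs. Hence, for every $i\in U$, every unit vector $v$ and every $\rho\ge1/N$,
$$\#\{s:|v_{s,i}-v|\le\rho\}\le5k\rho.\tag{2}$$

*Step 2: compatible labels.* A *label* is a pair $(s,B)\in[k]\times\mathcal B$. Put $\Delta=32\ln(kR^2N)$, so that $\Delta=O(\ln R)$. Labels $(s,B)$ and $(s',B')$ *conflict* if
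$$\sum_{i\in B\cap B'}|v_{s,i}-v_{s',i}|^2>\Delta .\tag{3}$$
Suppose that $S\subseteq[k]$ and that no two of the labels $(s,B_s)$, $s\in S$, conflict. We claim that $f=|S|/k$ satisfies
$$f\le\frac{60}{b^2}\sqrt{\frac\Delta N}.\tag{4}$$

This is immediate if $fb\le20/N$, so assume that $fb>20/N$. Let $S_i=\{s\in S:i\in B_s\}$ and $f_i=|S_i|/k$. Then $\sum_if_i\ge fbN$. Call $i$ *heavy* if $f_i\ge10/N$. The other indices contribute at most $10\le fbN/2$ to this sum. By convexity,
$$\sum_{i\text{ heavy}}f_i^4\ge N(fb/2)^4 .$$

For heavy $i$, apply (2) with $\rho=f_i/10$. For each $s\in S_i$, at least half of the indices $s'\in S_i$ satisfy $|v_{s,i}-v_{s',i}|>\rho$. Therefore
$$\sum_{s,s'\in S_i}|v_{s,i}-v_{s',i}|^2\ge\frac{k^2f_i^4}{200}.$$
Summed over $i$, the left side is at most $|S|^2\Delta$, because no two labels conflict. Thus $f^2\Delta\ge Nf^4b^4/3200$, which gives (4).

*Step 3: one measurement for all angles.* Measure each qubit with the Pauli operator $X$ or $Y$, chosen independently with equal probabilities. Record the result as $\xi_i=(\pm2,0)$ or $\xi_i=(0,\pm2)$, respectively. If qubit $i$ has Bloch vector $v$ in the $XY$-plane, then $\mathsf E[\xi_i]=v$.

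Say that the label $(s,B)$ *survives* if, for every label $(s',B')$ that conflicts with it,
$$\sum_{i\in B\cap B'}\langle v_{s,i}-v_{s',i},\ \xi_i\rangle>0.\tag{5}$$
Exchanging the two labels negates this sum. So two conflicting labels never both survive.

Let $V_{s,B}$ be the image under $\tau_{\theta_s}$ of the span of $\{|\hat w\rangle:w\cap B=\emptyset\}$. In any state of $V_{s,B}$, each qubit $i\in B$ is in the pure state with Bloch vector $v_{s,i}$. The outcomes $\xi_i$ for $i\in B$ are then independent.

Fix a label that conflicts with $(s,B)$, and let $\Delta'>\Delta$ be the left side of (3). The sum in (5) has mean $\Delta'/2$, and its $i$th term lies in an interval of length $4|v_{s,i}-v_{s',i}|$. By Hoeffding's inequality, (5) fails with probability at most $e^{-\Delta'/32}$. Hence, in any state of $V_{s,B}$, the label $(s,B)$ fails to survive with probability at most
$$kRe^{-\Delta/32}=\frac1{RN}.\tag{6}$$

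*Step 4: passing to superpositions.* Let $W$ be an isometry that performs this measurement and writes the outcome in a new register. Let $F_s$ project onto the outcomes in which some label with first entry $s$ survives. By (4), as an inequality between operators,
$$\frac1k\sum_sF_s\ \le\ \frac{60}{b^2}\sqrt{\frac\Delta N}\; I.\tag{7}$$

Put $P_s=\tau_{\theta_s}P\tau_{\theta_s}^\dagger$, and let $g$ be a unit vector in its range. Assign each $w$ that occurs in the definition of $P$ to one set $B\in\mathcal B$ disjoint from it. This gives an orthogonal decomposition $g=\sum_Bg_B$ with $g_B\in V_{s,B}$. By (6) and the Cauchy–Schwarz inequality,
$$\|(I-F_s)Wg\|\le\sum_B\frac{\|g_B\|}{\sqrt{RN}}\le\frac1{\sqrt N}.$$

For every unit vector $h$, it follows that
$$|\langle g,h\rangle|=|\langle Wg,Wh\rangle|\le\|F_sWh\|+N^{-1/2}.$$
Maximizing over $g$ and squaring gives $\|P_sh\|^2\le2\|F_sWh\|^2+2/N$.

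If $h$ lies in the range of $\Pi$, then $\|P_sh\|=\|Ph\|$ for every $s$. Averaging over $s$ and using (7),
$$\|Ph\|^2\le\frac{120}{b^2}\sqrt{\frac\Delta N}+\frac2N .$$
The lemma follows. □

We now measure the progress of an algorithm by how cheaply the set $w$ can be covered by supports.

**Theorem 5.** *Let $L\ge n$. Suppose a quantum black-box algorithm uses tests of degree one, and its support family has at most $2^L$ members. If it computes $K\bmod2$ with probability at least $2/3$ on a uniformly random input, then its number of calls is*
$$\Omega\left(\Big(\frac{2^n}{n^2L}\Big)^{1/5}\right).$$
*In particular, this bound holds for $\mathsf{MC}$.*

*Proof.* Put $t=\lfloor(N/(n^2L))^{1/5}\rfloor$. At least one call is necessary, so we may assume $t\ge1$. Let $\mathcal U$ be the support family with the set $[N]$ added. For $J\subseteq\mathcal U$, let $H_J$ be the union of the members of $J$. Define
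$$\Phi(w)=\min\Big\{\frac{|H_J|}{N}+\frac{|J|}{t}\ :\ J\subseteq\mathcal U,\ w\subseteq H_J\Big\},
\qquad
\Gamma=\sum_w\Phi(w)\,|\hat w\rangle\langle\hat w| .$$
We have $\Phi(\emptyset)=0$ and $|w|/N\le\Phi(w)\le1+1/t$. In particular, every minimizing $J$ has at most $t+1$ members.

Run the algorithm with the input register initially in the uniform superposition $|\hat\emptyset\rangle$, and follow the expectation of $\Gamma$. It starts at zero, and only calls can change it.

*The final value.* Let $\Psi$ be the final state. Let $A$ be the product of the observable $(-1)^K$ and the $\pm1$-valued observable for the output bit. Correctness gives $\langle\Psi,A\Psi\rangle\ge1/3$.

Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ is the part with $|w|<N/2$. The operator $(-1)^K$ replaces $w$ by its complement, so $\langle\Psi_0,A\Psi_0\rangle=0$. Hence $1/3\le2\|\Psi_1\|$. The final expectation of $\Gamma$ is therefore at least $\|\Psi_1\|^2/2\ge1/72$.

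*The effect of one call.* Write the answer qubit in the basis $|\pm\rangle$. A call is then a direct sum of copies of $I$ and of operators $I-2\Pi$ on the input register, where $\Pi$ ranges over the projectors of the tests. It changes the expectation of $\Gamma$ by at most $2\max_\Pi\|[\Gamma,\Pi]\|$. It thus suffices to prove $\|[\Gamma,\Pi]\|=O(1/t)$.

Fix a test with projector $\Pi$ and support $U\in\mathcal U$. Define
$$\Phi_U(w)=\min\Big\{\frac{|U\cup H_J|}{N}+\frac{|J|}{t}\ :\ J\subseteq\mathcal U,\ w\subseteq U\cup H_J\Big\},$$
and let $\Gamma_U$ be the corresponding operator. Since $\Phi_U(w)$ depends only on $w\setminus U$, the operator $\Gamma_U$ acts only on qubits outside $U$. It therefore commutes with $\Pi$.

Next, let
$$\mathcal B=\{U\setminus H_J:\ J\subseteq\mathcal U,\ |J|\le t+1\},
\qquad
\beta(w)=\max\{|B|/N:\ B\in\mathcal B,\ B\cap w=\emptyset\}.$$
The maximum exists because $\emptyset\in\mathcal B$.

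Adding $U$ to a minimizer for $\Phi_U(w)$ shows that $\Phi(w)\le\Phi_U(w)+1/t$. Conversely, if $J$ is a minimizer for $\Phi(w)$, then $U\setminus H_J$ belongs to $\mathcal B$ and is disjoint from $w$. So $\Phi_U(w)\le\Phi(w)+\beta(w)$. Together,
$$|\Phi(w)-\Phi_U(w)|\le1/t+\beta(w).\tag{8}$$

Let $h$ be a unit vector in the range of $\Pi$, and draw $w$ with probability $|\langle\hat w|h\rangle|^2$. Apply Lemma 4 to the members of $\mathcal B$ of size at least $bN$, with $R=(2^L+2)^{t+1}$. This gives
$$\mathsf{Pr}[\beta(w)\ge b]=O\big(b^{-2}\sqrt{tL/N}\big).$$
Consequently,
$$\mathsf E[\beta(w)^2]\le\frac1{N^2}+\int_{1/N}^12b\,\mathsf{Pr}[\beta(w)\ge b]\,db=O\big(n\sqrt{tL/N}\big)=O(t^{-2}).$$
The last step uses $n^2L/N\le t^{-5}$.

By (8), $\|(\Gamma-\Gamma_U)h\|=O(1/t)$. Therefore
$$\|[\Gamma,\Pi]\|=\|[\Gamma-\Gamma_U,\Pi]\|\le2\|(\Gamma-\Gamma_U)\Pi\|=O(1/t),$$
and the algorithm makes $\Omega(t)$ calls. □

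Theorem 5 also applies to $\mathsf{PMT}$, with a loss of a factor $O(n\log n)$. Binary search with majority voting reduces $\mathsf{MC}$ to that many threshold questions. The support families for all the thresholds together have at most $(N+1)2^L$ members.

## 5 Algorithms Matching the Bounds

### 5.1 A randomized algorithm

We use the nested random parity constraints familiar from hashing-based counters (Stockmeyer 1983; Chakraborty, Meel, and Vardi 2016). The exact count in one cell predicts the count in the next larger cell to within about its square root.

**Theorem 6.** *There is a randomized algorithm that always finds $K$ and makes at most $7\sqrt K+n+2$ calls in expectation. For $0\le\varepsilon\le N/4$, $\mathsf{PAAMC}$ can be solved with $O(N/\max\{\varepsilon,\sqrt N\})$ calls. In both cases, each call tests the count of $\varphi$ conjoined with at most $n$ parity constraints.*

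*Proof.* Choose independent uniformly random affine functions $h_1,\dots,h_n:\mathbb F_2^n\to\mathbb F_2$. Let $K_j$ be the number of models on which $h_1,\dots,h_j$ all vanish. Then $K_0=K$ and $\mathsf E[K_j]=K/2^j$.

Find $K_n$ by testing $0,1,2,\dots$ in turn. This takes at most two calls in expectation. For $j=n-1,\dots,0$, find $K_j$ by testing integers in order of their distance from $2K_{j+1}$. This takes at most $2|K_j-2K_{j+1}|+1$ calls.

Given $h_1,\dots,h_j$, the difference $K_j-2K_{j+1}$ is a sum of $K_j$ pairwise independent uniform signs. Its unconditional second moment is therefore $K/2^j$. The expected number of calls made until $K_\ell$ is known is at most
$$2+\sum_{j=\ell}^{n-1}\Big(2\sqrt{K/2^j}+1\Big)\le7\sqrt{K/2^\ell}+(n-\ell)+2.\tag{9}$$
Taking $\ell=0$ proves the first claim.

For $\mathsf{PAAMC}$, take $\ell=0$ if $\varepsilon<4\sqrt N$, and $\ell=\lfloor\log_2(\varepsilon^2/(16N))\rfloor$ otherwise. Output $2^\ell K_\ell$. In the first case the output is exact. In the second case it has mean $K$ and variance at most $2^\ell N\le\varepsilon^2/16$, so it misses the tolerance with probability at most $1/16$.

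In both cases, the right side of (9) with $N$ in place of $K$ is $O(N/\max\{\varepsilon,\sqrt N\})$. Stop the algorithm after four times that many calls. The total error probability is at most $1/16+1/4<1/3$. □

This algorithm has a simple quantum version. By Chebyshev's inequality, with probability at least $0.9$ all $n+1$ counts lie within $O(\sqrt{nN})$ of the points at which their scans start. Replacing each scan by Grover search (see Brassard et al. 2002) solves $\mathsf{MC}$ with $2^{n/4}\mathrm{poly}(n)$ calls, each described by $O(n^2)$ bits.

### 5.2 A quantum algorithm with few supports

Theorem 5 places no restriction on the coefficients of the tests. Using this freedom, an algorithm can reach the exponent $1/5$.

**Theorem 7.** *There is a quantum black-box algorithm that always finds $K$ and makes $O(n^{3/2}2^{n/5})$ calls in expectation. Each call contains one copy of $\varphi$, and its support is either a singleton or $[N]$. The calls may have exponential length.*

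*Proof.* We may assume that $n$ is large. The product of the primes up to a suitable constant times $n$ exceeds $N$. By the Chinese remainder theorem, it suffices to find $K\bmod q$, for each such prime $q$, with $O(\sqrt q\,N^{1/5})$ expected calls.

Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. For $z\in\mathbb Z_q^N$, let $S(z)=\sum_iz_i$, computed over the integers. For a value $c$ chosen below, we look for $s\in\mathbb Z_q^N$ with
$$S(s+x)=c,\tag{10}$$
where $s+x$ is computed in $\mathbb Z_q^N$. Any such $s$ gives $K\equiv c-S(s)\pmod q$.

The left side of (10) counts the pairs $(i,y)$ with $0\le y<((s_i+\varphi(i))\bmod q)$. So (10) is a $\mathsf{PMC}$ call with one copy of $\varphi$. The coefficient of $x_i$ in it is $1$ or $1-q$, so its support is $[N]$.

*Choosing $c$.* We work with functions on $\mathbb Z_q^N$ under the uniform measure. Put
$$m=\lceil N^{1/5}\rceil,\qquad r=\lfloor\sqrt m\rfloor,\qquad Q=\lceil5q\sqrt N\rceil .$$
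Let $P$ project onto the span of the characters that depend on at most $m$ coordinates. Let $\Pi_c$ be multiplication by the indicator of $S=c$. We claim that for some $c$,
$$\|\Pi_cP\|^2\ge\frac r{4Q}.\tag{11}$$

For $0\le j<r$, let $E_j=\exp(2\pi\mathrm i\,jS/Q)$. This is a product of functions of single coordinates, so its squared Fourier coefficients form a product distribution on characters. With $\theta=2\pi j/Q$, each coordinate of such a random character is nontrivial with probability
$$1-\big|\mathsf E[e^{\mathrm i\theta z_1}]\big|^2\le\theta^2\,\mathsf{Var}[z_1]\le\frac{\theta^2q^2}{12}\le\frac m{7N}.$$
Hence $\|(I-P)E_j\|^2\le\binom Nm(m/(7N))^m\le2^{-m}$.

Let $c$ range over the $Q$ integers nearest to $\mathsf E[S]$. By Chebyshev's inequality, $S$ lies in this range with probability at least $0.9$. Put
$$G_c=\sum_{0\le j<r}e^{-2\pi\mathrm i\,jc/Q}E_j .$$
This function equals $r$ wherever $S=c$. Using this fact, and then Parseval's identity in $c$, we get
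$$\sum_c\|\Pi_cG_c\|^2\ge0.9\,r^2,\qquad
\sum_c\|PG_c\|^2\le Qr,\qquad
\sum_c\|(I-P)G_c\|^2\le Qr2^{-m}.$$
For large $n$, the last quantity is at most $0.1\,r^2$. The triangle inequality now gives $\sum_c\|\Pi_cPG_c\|^2\ge r^2/4$. Comparing this with the second sum proves (11).

*Finding $s$.* Fix $c$ as in (11) and put $\lambda=\|\Pi_cP\|$. Let $f$ be a unit vector in the range of $P$ with $P\Pi_cf=\lambda^2f$. Neither $c$ nor $f$ depends on $x$.

The span of $f$ and $\Pi_cf$ is invariant under both $P$ and $\Pi_c$. On this span, $2P-I$ is the reflection about $f$, as in Marriott and Watrous (2005). Start from $f$ and alternate the reflections $I-2\Pi_c$ and $2P-I$. By amplitude amplification (Brassard et al. 2002), after a suitable $O(1/\lambda)$ steps a measurement gives $S=c$ with constant probability.

We run this process shifted by $x$. There are three things to implement.

- The initial state has amplitudes proportional to $f(s+x)$. Its Fourier coefficients are $\hat f(u)\exp(2\pi\mathrm i\langle u,x\rangle/q)$, and only vectors $u$ with at most $m$ nonzero entries occur. Prepare $\sum_u\hat f(u)|u\rangle$, read the relevant bits of $x$, apply the phase, erase those bits, and take the Fourier transform. This uses $2m$ calls with singleton supports.
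- The operator $P$ commutes with shifts, so its reflection needs no calls.
- The shifted version of $I-2\Pi_c$ is one call to the test (10).

Measure $s$, check (10) with one more call, and start again if the check fails. The expected number of calls is
$$O\big(m+\sqrt{Q/r}\big)=O\big(\sqrt q\,N^{1/5}\big),$$
as required. □

For support families of size $2^{\mathrm{poly}(n)}$, Theorems 5 and 7 thus determine the best possible number of quantum one-copy calls up to a factor polynomial in $n$.

## 6 Concluding Remarks

An oracle that checks a count is exponentially weaker, for randomized black-box reductions, than one that returns it. Exact counting costs $\Theta(2^{n/2})$ copies of the formula, and an additive tolerance helps only once it exceeds that order. The gap remains exponential for quantum reductions that make one-copy calls of polynomial length.

We leave three questions open.

1. Our bounds do not cover reductions that inspect the syntax of $\varphi$. They show that $\mathsf{BPP}^{\#\mathsf P}=\mathsf{BPP}^{\mathsf{PMC}}$ has no relativizing proof, but not that it is false. Refuting it would separate $\mathsf P$ from $\mathsf{PP}$.
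2. For quantum one-copy calls of polynomial length, we place the exponent between $1/5$ and $1/4$. By Theorem 7, a better lower bound must use more than the number of supports.
3. Lemma 4 uses the fact that a test of degree one generates a product of one-qubit rotations. We have not extended it to calls with many copies of $\varphi$, and so we do not obtain an oracle relative to which $\mathsf{PP}\not\subseteq\mathsf{BQP}^{\mathsf{C_{=}P}}$.
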